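# Isometric Flows Fold the Data: The Dimension and Geometry Learned by Score-based Pullback Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based pullback Riemannian geometry trains a normalizing flow with learned latent variances and an isometry penalty of weight $\lambda$. The variances are then used to estimate the dimension of the data manifold, and the flow to compute its geodesics. We analyse what this objective selects for data within noise $\sigma$ of a compact $k$-dimensional manifold. Suppose the manifold cannot be unrolled isometrically into $\mathbb R^k$. Then, for large $\lambda$ and small $\sigma$, every near-minimizer has exactly $k+1$ variances above the noise level, whatever the curvature, topology and codimension. Its geodesics spend a fixed fraction of their time in a set of vanishing data probability, and the normalized optimal loss is $\frac12\log\log\lambda+O(1)$. For a disc that can be unrolled, minimizers recover both the dimension and the isometric chart. For fixed weights, a small excess loss certifies the correct dimension, but no choice of weights works on all manifolds. The proofs match a geometric rigidity argument with a construction that folds any noisy manifold, almost isometrically, into a $(k+1)$-dimensional box.

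## 1 Introduction

A basic task in representation learning is to recover the dimension and the geometry of a manifold from data that lie near it. Pullback geometry approaches both through one diffeomorphism of the ambient space. It gives geodesics in closed form, and these are stable when the diffeomorphism is close to an isometry on the data (Diepeveen, 2024).

Diepeveen, Batzolis, Shumaylov and Schönlieb (2024) made this approach scalable. They train a normalizing flow with an anisotropic Gaussian base, penalize its distortion, and build a Riemannian autoencoder from the latent directions of large variance. Later work has developed the architectures (Diepeveen and Needell, 2025) and the latent distributions (Brinkmann et al., 2026). The guarantees in this literature concern a given model and its own density. They do not say which model the training objective selects. The original experiments also overestimate the dimension slightly in several cases, which their authors attribute in part to optimization.

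Results on related objectives do not settle the matter. Isometry identifies a representation when the data come from a flat latent domain (Donoho and Grimes, 2003; Horan et al., 2021). Buchholz and Schölkopf (2024) used geometric rigidity to make this robust, but their latent dimension is given in advance. For variational autoencoders, Zheng et al. (2022) show that optimal models use as many active coordinates as the manifold has dimensions, while Koehler et al. (2022) construct models of larger dimension along which the loss also tends to $-\infty$. Least volume autoencoders (Chen et al., 2024) minimize a product of latent standard deviations, as a Gaussian likelihood does, and aim at the topological embedding dimension.

This leaves the following question: *which dimension and which geometry does an isometry-regularized flow learn when it is trained to optimality?*

### 1.1 Contributions

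We study the population loss of Diepeveen et al. (2024) over all diffeomorphisms.

- On every compact manifold that cannot be unrolled, strong regularization gives exactly **one latent dimension too many**, and the learned geodesics leave the data. We find the optimal loss up to an additive constant (Theorem 1).
- On discs that can be unrolled, the same objective recovers the dimension, the noise level and the isometric chart (Theorem 2). For discs, which are the natural setting for a global chart, this gives a complete dichotomy.
- For fixed weights, an excess loss below a threshold independent of the manifold certifies the dimension (Theorem 3). However, for any positive weights there are surfaces on which the third variance exceeds the noise by an arbitrarily large factor (Theorem 4).

Our lower bounds use the rigidity estimate of Friesecke, James and Müller (2002). The idea of storing length in corrugations along one extra direction is due to Nash (1954) and Kuiper (1955), and the confinement of elastic sheets is studied by Conti and Maggi (2008, 2027). The likelihood asks for more than confinement. The map must be a diffeomorphism of the whole space, and it must pack a manifold of arbitrary topology, with its Gaussian noise, within a constant factor of the optimal volume.

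### 1.2 Outline

Section 2 fixes notation. Section 3 treats manifolds that cannot be unrolled, Section 4 treats flat discs, and Section 5 treats fixed weights. Section 6 concludes. The proofs are in Appendices A–D.

## 2 Notation

*Data.* Let $1\le k<d$ and $m=d-k$. Let $M\subset\mathbb R^d$ be a compact, connected, smooth embedded $k$-manifold, possibly with boundary, of volume $V$. Let $\mu=\rho\,\mathrm{vol}$ be a probability measure on $M$, with $\rho$ continuous and positive. The data are
$$X=Z+\sigma\xi,\qquad Z\sim\mu,\quad \xi\sim\mathcal N(0,I_d)\ \text{ independent},$$
with density $p_\sigma$ and entropy $\operatorname{Ent}(p_\sigma)=-\mathbb E\log p_\sigma(X)$.

Write $\omega_k$ for the volume of the unit $k$-ball. Since $M$ is locally a graph of small slope,
$$\sup_x \mathrm{vol}(M\cap B(x,r))\le(1+o(1))\,\omega_kr^k\qquad(r\to0).\tag{1}$$
Splitting the Gaussian exponent into two halves and using (1) gives, for small $\sigma$,
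$$p_\sigma(x)\le C_d(\max\rho)\,\sigma^{-m}e^{-\operatorname{dist}(x,M)^2/(4\sigma^2)}.\tag{2}$$

*Models.* A model is a pair $(A,\varphi)$, where $\varphi$ is a smooth diffeomorphism of $\mathbb R^d$ and $A=\operatorname{diag}(a_1,\dots,a_d)$. After permuting coordinates, $a_1\ge\dots\ge a_d>0$. Its density and its pullback geodesics are
$$q(x)=\mathcal N(\varphi(x);0,A)\,|\det D_x\varphi|,\qquad \gamma_{x,y}(t)=\varphi^{-1}\big((1-t)\varphi(x)+t\varphi(y)\big).$$
The Riemannian autoencoder keeps the first $d_\varepsilon$ coordinates of $\varphi$, where $d_\varepsilon$ is the least $j\ge1$ with $\sum_{i>j}a_i\le\varepsilon\operatorname{tr}A$.

*Loss.* For an invertible matrix $F$ put $w(F)=\|F^\top F-I\|_F$ and $W(F)=w(F)^2+\log^2|\det F|$. The training loss is
$$\mathcal L(A,\varphi)=\mathbb E[-\log q(X)]+\lambda_{\rm vol}\,\mathbb E\log^2|\det D_X\varphi|+\lambda\,\mathbb E\,w(D_X\varphi)^2,$$
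and its normalized version is
$$\bar{\mathcal L}=\mathcal L-m\log\sigma-\tfrac d2\log(2\pi e).$$
A *$\Delta$-minimizer* is a model with $\mathcal L\le\inf\mathcal L+\Delta$. In Sections 3 and 4 we assume $0\le\lambda_{\rm vol}\le\tau\lambda$ for a fixed $\tau$.

*Unrollable manifolds.* We call $M$ *unrollable* if its interior is isometric, as a Riemannian manifold, to an open subset of $\mathbb R^k$. A closed manifold is never unrollable. Neither is a manifold whose intrinsic curvature is nonzero at some point.

## 3 Learned geometry of manifolds that cannot be unrolled

One might expect curvature to prevent a flow from being both nearly isometric and well fitted. Folding removes this obstruction at very little cost.

**Proposition 1.** There are $\alpha=\alpha(d)>0$ and $C=C(d,V\max\rho)$ with the following property. Let $\sigma$ be small enough, depending on $(M,\mu)$, and let $\sigma^\alpha\le\eta\le1/3$. Put
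$$a_*=\big(V^2\sigma^2\log(1/\eta)\big)^{1/(k+1)}.$$
Then there is a diffeomorphism $\varphi$ of $\mathbb R^d$ with
$$\mathbb E\,W(D_X\varphi)\le C\eta,\qquad \mathbb E\varphi_i(X)^2\le Ca_*\ \ (i\le k+1),\qquad \mathbb E\varphi_i(X)^2\le C\sigma^2\ \ (i\ge k+2).$$

The proof is in Appendix A. Take $A_*=\operatorname{diag}(a_*I_{k+1},\sigma^2I_{m-1})$. Since $|\log|\det F||\le1+W(F)$, we obtain
$$\bar{\mathcal L}(A_*,\varphi)\le\log V+\tfrac12\log\log(1/\eta)+C+C(\lambda+\lambda_{\rm vol})\eta.\tag{3}$$
Our main result says that this bound, with $\eta=1/\lambda$, is optimal, and that every near-minimizer uses exactly one extra dimension.

**Theorem 1.** Suppose that $M$ is not unrollable, and let $\Delta>0$. There are constants $c,C,\lambda_0>0$, depending on $M,\mu,\tau,\Delta$, such that the following hold whenever $\lambda_0\le\lambda\le\sigma^{-\alpha}$.

(i) The optimal loss satisfies
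$$\big|\inf\bar{\mathcal L}-\tfrac12\log\log\lambda\big|\le C.$$

(ii) Every $\Delta$-minimizer satisfies
$$a_{k+1}\ge c\,\sigma^2\log\lambda,\qquad c\,\sigma^2\le a_i\le C\sigma^2\quad(i\ge k+2).$$

(iii) For every $\Delta$-minimizer there is a set $N\subset\mathbb R^d$ such that, for independent data points $X'$ and $X$,
$$\mathbb P(X\in N)\le\frac{C}{\sqrt{\log\lambda}},\qquad \int_0^1\mathbb P\big(\gamma_{X',X}(t)\in N\big)\,dt\ge c.$$

(iv) Every model with $a_{k+1}\le2\sigma^2$ has $\bar{\mathcal L}\ge c\log\lambda$.

The proof is in Appendix B. The mechanism is as follows. The penalty keeps the flow rigid out to a distance of order $\sigma\sqrt{\log\lambda}$ from $M$, where the Gaussian tail has fallen to a power of $1/\lambda$. Since $M$ cannot be laid flat, it must be folded, and injectivity keeps the sheets that far apart. Each direction used for stacking sheets then costs $\log\sqrt{\log\lambda}$ in likelihood. One such direction is necessary, and one is enough.

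**Remark 1.** The learned dimension is in general neither the intrinsic dimension nor the embedding dimension. A hemisphere embeds in $\mathbb R^2$ and a Klein bottle needs $\mathbb R^4$, yet both receive three variances above the noise.

**Remark 2.** Part (ii) compares variances with the noise level, in the spirit of Galperin and Köthe (2026). It gives $d_\varepsilon=k+1$ whenever $mC\sigma^2\le\varepsilon\operatorname{tr}A<c\sigma^2\log\lambda$. For fixed $0<\varepsilon<1/(k+1)$ and small $\sigma$, the model $(A_*,\varphi)$ has $d_\varepsilon=k+1$ and is within $O(1)$ of the optimum. We do not claim that every minimizer has $d_\varepsilon=k+1$ for fixed $\varepsilon$.

**Remark 3.** Part (iii) is compatible with the geodesic convexity theorem of Diepeveen et al. (2024). That theorem concerns the model density, which fills the gaps between the sheets.

## 4 Learned geometry of flat discs

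Suppose now that $M$ is unrollable. An isometry $\iota$ of its interior into $\mathbb R^k$ is unique up to a Euclidean motion, so the eigenvalues $\ell_1\ge\dots\ge\ell_k>0$ of $\operatorname{Cov}\iota(Z)$ are intrinsic. We call $\iota$ a *principal chart* if $\iota(Z)$ is centred and has diagonal covariance.

**Theorem 2.** Suppose that $M$ is unrollable and diffeomorphic to a closed ball. There is a function $\sigma_0(\lambda)>0$ with the following property. Along any sequence of $\Delta$-minimizers with $\lambda\to\infty$, $\sigma\le\sigma_0(\lambda)$ and $\Delta\to0$,
$$\bar{\mathcal L}\to\tfrac12\sum_{i\le k}\log\ell_i,\qquad a_i\to\ell_i\ \ (i\le k),\qquad a_i/\sigma^2\to1\ \ (i>k),$$
and
$$\inf_{\iota\ \rm principal}\ \mathbb E\,\big|(\varphi_1,\dots,\varphi_k)(X)-\iota(Z)\big|^2\to0.$$

The proof is in Appendix C.

**Remark 4.** The measure $\mu$ need not be Gaussian or unimodal. On a flat disc the objective performs principal component analysis in the intrinsic coordinates. By Theorems 1 and 2, strong regularization gives a disc exactly $k$ variances above the noise if and only if the disc is unrollable.

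## 5 Learning with fixed regularization weights

For fixed weights there is a guarantee in terms of the excess loss $\mathcal L-\operatorname{Ent}(p_\sigma)$. This is the sum of $\mathrm{KL}(p_\sigma\|q)$ and the two penalties.

**Theorem 3.** For every $d$, $\lambda>0$ and $\delta>0$ there is $\epsilon>0$ with the following property. For every $(M,\mu)$ and all sufficiently small $\sigma$, each model with $\mathcal L\le\operatorname{Ent}(p_\sigma)+\epsilon$ satisfies
$$\sigma^2/a_k\le\delta,\qquad |\sigma^2/a_i-1|\le\delta\quad(i>k).$$

The hypothesis cannot be replaced by optimality, however the weights are tuned.

**Theorem 4.** Fix $d$ and $\lambda,\lambda_{\rm vol},\Delta>0$. There is $c>0$ with the following property. Let $M$ be closed, let $\mu$ be uniform, and let $\nu$ be the first positive Laplace eigenvalue of $M$. For all sufficiently small $\sigma$, every $\Delta$-minimizer satisfies
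$$a_{k+1}\ge c\,(V^2\nu^k)^{1/m}\,\sigma^2.$$

Both proofs are in Appendix D.

**Remark 5.** There are closed hyperbolic surfaces of arbitrarily large area with $\nu$ bounded below (Buser et al., 1988), and they embed isometrically in $\mathbb R^{17}$ (Nash, 1956). So for any fixed positive weights, $a_3/\sigma^2$ is arbitrarily large on suitable surfaces in $\mathbb R^{17}$.

## 6 Conclusions

Under strong isometry regularization, intrinsic geometry decides what a flow learns. A flat disc is recovered. A manifold that cannot be unrolled acquires one spurious dimension, and its learned geodesics leave the data. Overestimation of the dimension can therefore come from the objective itself, even with infinite data and perfect optimization.

These results are asymptotic and allow all diffeomorphisms. We do not claim that they account for the numbers reported for particular finite networks. They also do not cover the Hessian term that Diepeveen et al. (2024) add in their image experiments. Since folding needs large second derivatives, a second-order penalty or a restricted architecture is the natural place to look for a remedy.

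## A Proof of Proposition 1

We cut $M$ into pieces, lay them side by side in $\mathbb R^k$, and shrink space by a large factor $n$. The shrinking makes the seams between the pieces cheap. Fine accordion folds then restore lengths on the pieces.

After rescaling, and decreasing $\alpha$ at the end, we may assume $V=1$. In this appendix $C$ depends only on $d$ and $\max\rho$, while $O(\cdot)$ may depend on $(M,\mu)$.

We use the isotopy extension theorem (Hirsch, 1976, Ch. 8) and the *disc theorem* (Palais, 1960; Hirsch, 1976, §8.3). The latter says that, for $d\ge2$, orientation-preserving embeddings of finitely many disjoint smooth closed $d$-discs of $\mathbb R^d$, with disjoint images, extend to one compactly supported diffeomorphism of $\mathbb R^d$.

### Auxiliary lemmas

A quantity is *polynomial* if it is at most $n^b$ for large $n$, with $b=b(d)$. A diffeomorphism $\Psi$ is *tame over* a linear map $\Lambda$ if there is a smooth family of diffeomorphisms $\Psi_\theta$, $0\le\theta\le1$, with $\Psi_0=\Lambda$, $\Psi_1=\Psi$ and
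$$|\partial_\theta\Psi_\theta|,\ \|D\Psi_\theta\|,\ \|(D\Psi_\theta)^{-1}\|\le J\quad\text{everywhere},\tag{4}$$
for a polynomial $J$. Compositions and Cartesian products of tame maps are tame. By linear interpolation, an increasing diffeomorphism $f$ of $\mathbb R$ is tame over $x\mapsto sx$ if $f'$, $1/f'$ and $|f(x)-sx|$ are uniformly polynomial.

**Lemma 1.** Assume (4). Let $\vartheta:\mathbb R^d\to[0,1]$ be smooth and compactly supported, with $|\nabla\vartheta|\le1/(2J^2)$. Then $\tilde\Psi(y)=\Psi_{\vartheta(y)}(y)$ is a diffeomorphism, and $\|(D\tilde\Psi)^{\pm1}\|\le2J$.

*Proof.* We have $D\tilde\Psi=D\Psi_\vartheta+\partial_\theta\Psi\otimes\nabla\vartheta$, and the second term has norm at most $1/(2J)$. This gives the bounds. Since $\tilde\Psi=\Lambda$ outside a compact set, $\tilde\Psi$ is a proper local diffeomorphism of $\mathbb R^d$, hence a diffeomorphism. ∎

**Lemma 2 (accordions).** Let $h>0$ and $s_1,\dots,s_k\in(0,1)$, and put $h'=Ch/(s_1\cdots s_k)$. There are a diffeomorphism $\Pi$ of $\mathbb R^k\times\mathbb R$ and periodic *hinge sets* $\mathcal H_i\subset\mathbb R$, of period at most $h'$ and density at most $s_i$, such that for $|t|\le h$:

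(a) $\|(D_{(x,t)}\Pi)^{\pm1}\|\le C$, and $D_{(x,t)}\Pi$ is orthogonal unless $x_i\in\mathcal H_i$ for some $i$;

(b) $|\Pi(x,t)-(s_1x_1,\dots,s_kx_k,0)|\le h'$.

If $h$ and all $1/s_i$ are polynomial, then $\Pi$ is tame over $\operatorname{diag}(s_1,\dots,s_k,1)$.

*Proof.* We begin with $k=h=1$. Choose an embedded plane curve $c=(c_1,c_2)$ with $c_1'\ge0$ and with $c(x)=(x,0)$ for large $|x|$. We require that its part at heights in $[1,4]$ consist of two vertical segments, traversed at unit speed.

The curves $c_\theta=(1-\theta)(x,0)+\theta c$ are all embedded. Let $\mathbf n_\theta$ be their positively oriented unit normals. For small $|t|$, the maps $c_\theta(x)+t\,\mathbf n_\theta(x)$ form an isotopy of a thin strip, which is stationary for large $|x|$. Extend it to a compactly supported isotopy of $\mathbb R^2$. Magnify it until the strip contains $\mathbb R\times[-1,1]$, and repeat it horizontally with a large period $p_0$.

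Call the resulting fixed diffeomorphism $U$. There are unit intervals $I^\pm=[x^\pm,x^\pm+1]$ and $[y_0,y_0+1]$ such that, for $|t|\le1$, the height of $U(x,t)$ lies in $[y_0,y_0+1]$ exactly when $x\in I^\pm+p_0\mathbb Z$. For $|t|\le1$ and suitable constants $e^\pm$,
$$U(x,t)=(e^+-t,\ y_0+x-x^+)\ \text{ on } I^+,\qquad U(x,t)=(e^-+t,\ y_0+1-x+x^-)\ \text{ on } I^-.$$

We now lengthen the vertical legs. Take a smooth $\zeta\ge0$ supported in $(0,1)$, with $\int\zeta=1$ and $\zeta(y)=\zeta(1-y)$. Define $l$ by $s=p_0/(p_0+2l)$, and define $\beta_1,\beta_2$ by $\beta_1(0)=\beta_2(0)=0$ and
$$\beta_1'(x)=1+l\sum_{j\in\mathbb Z,\ \pm}\zeta(x-x^\pm-jp_0),\qquad \beta_2'(y)=1+l\,\zeta(y-y_0).$$
Put
$$P_s=(\mathrm{id}\times\beta_2)\circ U\circ(\beta_1^{-1}\times\mathrm{id}).$$
On the legs the two stretching factors cancel. On the rest of the strip both equal $1$. Hence
$$D_{(\beta_1(x),t)}P_s=D_{(x,t)}U\qquad(|t|\le1).$$
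This gives (a), with the complement of $\beta_1((I^+\cup I^-)+p_0\mathbb Z)$ as hinge set. That set has period $p_0/s$ and measure $p_0-2$ per period. The bounds $|\beta_1^{-1}(x)-sx|\le p_0$, $|U-\mathrm{id}|\le C$ and $|\beta_2(y)-y|\le l\le C/s$ give (b). They also show that all three factors are tame.

In general, set $h_0=h$ and $h_i=Ch_{i-1}/s_i$. For $i=1,\dots,k$ in turn, apply $h_{i-1}P_{s_i}(\cdot/h_{i-1})$ to the coordinates $(x_i,t)$. The $i$-th map sends $\{|t|\le h_{i-1}\}$ into $\{|t|\le h_i\}$ and leaves $x_j$ unchanged for $j\ne i$. So the composition has the stated properties. ∎

### Proof of the proposition

**Step 1: one cell.** Let $n$ be large with $\eta\ge n^{-1/2}$, and put $\kappa=3\sqrt{\log(1/\eta)}$. Fix a smooth nonincreasing $\psi$ that equals $1$ on $(-\infty,0]$ and $e^{-t}$ on $[1,\infty)$. Define an odd function $g$, which compresses the tails of the noise, by
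$$g'(t)=\tfrac1n+\big(1-\tfrac1n\big)\psi(|t|-\kappa).$$
Then $g(t)=t$ for $|t|\le\kappa$. Moreover $e^{-|t|}\le g'(t)\le1$ and $|g(t)-t/n|\le\kappa+2$ for all $t$.

Given $s_i\in[1/(2n),2/n]$, take $\Pi$ from Lemma 2 with $h=\kappa+3$. On $\mathbb R^k\times\mathbb R^m$ put
$$\Psi(x,t)=\big(\Pi(x,g(t_1)),\,g(t_2),\dots,g(t_m)\big).$$
This map is tame over $\Lambda=\operatorname{diag}(s_1,\dots,s_k,\frac1n,\dots,\frac1n)$. Let $H_1=C\kappa n^k$, and let $H_i=\kappa+3$ for $i\ge2$. For $|t|_\infty\le n$ we have
$$\|D\Psi\|\le C,\qquad |\log\det D\Psi|\le C(1+|t|),\tag{5}$$
$$|\Psi_{k+1}|\le H_1,\qquad|\Psi_{k+i}|\le\min(|t_i|,H_i)\quad(i\ge2).\tag{6}$$
Also, $D\Psi$ is orthogonal if $|t|_\infty\le\kappa$ and no $x_i$ lies in its hinge set.

Choose a polynomial $J\ge\max(n,H_1)$ for which (4) holds for all such $s_i$. Put $L_0=CJ^2$ and $L=nJ^4L_0$. Lemma 1 gives a diffeomorphism $\tilde\Psi$ that equals $\Psi$ on $[-L+L_0,L-L_0]^d$ and equals $\Lambda$ outside a compact subset of $(-L,L)^d$.

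We now tie $n$ to $\sigma$ by $\sigma=n^{-b}$, where $b=b(d)\ge2d+4$ is so large that $\sigma L\le n^{-2}$. Taking $\alpha\le1/(2b)$ ensures $\eta\ge n^{-1/2}$.

**Step 2: laying out the pieces.** Extend $M$ slightly beyond its boundary. Take a cubical grid of small fixed side $l_0$, and let $Q_j$ be the closed cubes that meet $M$. There are at most $Cl_0^{-k}$ of them.

We translate the grid so that the distribution function of each coordinate of $Z$ is differentiable at the corresponding grid values. Almost every translation does this. Then $Z$ lies within $\delta$ of a grid hyperplane with probability $O(\delta)$.

If $l_0$ is small, a neighbourhood of each $Q_j$ has an orientation-preserving, $2$-bi-Lipschitz tubular chart $\chi_j$, with
$$\chi_j^{-1}(x,t)=f_j(x)+\textstyle\sum_it_i\,\mathbf n_{j,i}(x).$$
Here $f_j$ parametrizes the extended manifold and the $\mathbf n_{j,i}$ form an orthonormal normal frame. Translate the charts along $\mathbb R^k\times\{0\}$ so that the sets $\chi_j(Q_j)$ are disjoint and lie in $B(0,C)$.

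Let $\Theta_j$ be the homothety of ratio $1/2$ about the centre of $Q_j$. The cubes $\Theta_j(Q_j)$ are disjoint. By the disc theorem there is a compactly supported diffeomorphism $\Gamma$, independent of $n$, that equals $\chi_j\circ\Theta_j^{-1}$ on each of them.

Let $Q_j^n$ be the set of points of $Q_j$ at distance at least $1/n$ from its boundary. Choose a coordinatewise diffeomorphism $S$, with slopes between $1/2$ and $O(n)$ and with bounded displacement, that equals $\Theta_j$ on each $Q_j^n$. Then $\Phi=\Gamma\circ S$ satisfies
$$\Phi=\chi_j\ \text{ on }Q_j^n,\qquad \|D\Phi\|=O(n),\qquad\|(D\Phi)^{-1}\|=O(1),\qquad|\Phi-\mathrm{id}|=O(1).\tag{7}$$

**Step 3: inserting the cells.** Tile $\mathbb R^k$ by cubes of side $1/n$. Keep those that some $f_j$ maps into $Q_j$ at distance at least $2/n$ from $\partial Q_j$.

At the centre of a kept cube, diagonalize $Df_j^\top Df_j=R_0\operatorname{diag}(c_i^{-2})R_0^\top$, where $R_0$ is orthogonal and $c_i\in[\frac12,2]$. Put
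$$R=R_0\oplus I_m,\qquad T=R\operatorname{diag}(c_1,\dots,c_k,1,\dots,1),\qquad s_i=c_i/n.$$
Then $(D\chi_j^{-1})T$ is orthogonal at the centre, and $R\Lambda=T/n$.

The *cells* of this cube are the sets $y_0+\sigma T(-L,L)^d$, with $y_0\in2\sigma L\,T(\mathbb Z^k\times\{0\})$, whose intersection with $\mathbb R^k\times\{0\}$ lies in the cube. They lie in $\chi_j(Q_j^n)$. All cells are disjoint, and there are at most $C(\sigma L)^{-k}$ in total. Define
$$\Xi\big(y_0+\sigma T(x,t)\big)=y_0/n+\sigma R\,\tilde\Psi(x,t)$$
on each cell, and $\Xi(y)=y/n$ elsewhere. Then $n\Xi$ is a diffeomorphism supported in the cells.

Finally we compress the seams. Let $\Upsilon$ fix the first $k$ coordinates. On coordinate $k+i$ let it act by an odd diffeomorphism $\Upsilon_i$ with
$$\sigma\le\Upsilon_i'\le1,\qquad \Upsilon_i(t)=t\ \text{ for }|t|\le\sigma H_i,\qquad|\Upsilon_i(t)|\le2\sigma H_i+\sigma|t|.$$
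Put $\phi=\Upsilon\circ\Xi\circ\Phi$.

**Step 4: distortion.** For every map used in this proof, the derivative and its inverse are bounded by fixed powers of $n$. The event $|\xi|>n$ therefore contributes $O(e^{-n})$ to each expectation below, and we discard it.

The point $\Phi(X)$ lies in a cell with probability $1-O(1/n)$. Indeed, up to a null event it does so unless $Z$ is within $C/n$ of a grid hyperplane, or $\chi_j(Z)$ is within $C\sigma L\le Cn^{-2}$ of a face of the $1/n$-tiling.

If $\Phi(X)$ has cell coordinates $(x,t)$, then $\operatorname{dist}(X,M)\ge\sigma|t|$. By (2), the law of these coordinates in each cell is at most $C\sigma^ke^{-|t|^2/4}\,dx\,dt$. Hence, for $f\ge0$,
$$\mathbb E\big[f;\ \Phi(X)\text{ in a cell}\big]\le C\max_{\rm cells}\ L^{-k}\int_{(-L,L)^d}f\,e^{-|t|^2/4}\,dx\,dt.\tag{8}$$
We distinguish three regions.

- *Outside the cells.* By (7), $\|D\phi\|=O(1)$ and $|\log\det D\phi|=O(\log n)$. This region contributes $O(n^{-1}\log^2n)$ to $\mathbb EW$.
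- *The margins of the cells,* where $|x|_\infty>L-L_0$ or $|t|_\infty>n$. Here $W(D\phi)=O(J^4)$. By (8) the probability is $O(L_0/L)$, so the contribution is $O(1/n)$.
- *The rest of the cells.* By (6), $\Upsilon$ acts as the identity. So $D\phi=R\,(D\Psi)\,T^{-1}D\chi_j$, and $T^{-1}D\chi_j$ is within $O(1/n)$ of an orthogonal matrix. Thus $W(D\phi)=O(n^{-2})$ off the hinges when $|t|_\infty\le\kappa$. By (5), $W(D\phi)\le C(1+|t|^2)$ throughout. By (8) the contribution is at most $O(1/n)+Ce^{-\kappa^2/8}$.

Since $e^{-\kappa^2/8}\le\eta$ and $\eta\ge n^{-1/2}$, we obtain $\mathbb EW(D_X\phi)\le C\eta$ for large $n$.

**Step 5: second moments.** For $i\le k$ we have $|\phi_i|\le C/n$ in the cells, and $|\phi_i|=O(1/n)$ on the remaining event of probability $O(1/n)$. The choice of $\Upsilon$ gives $|\phi_{k+i}|\le3\sigma H_i$. For $i\ge2$ we also have $|\phi_{k+i}|\le\sigma|t_i|$ in the third region, whose complement has probability $O(1/n)$. With (8), these give
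$$\mathbb E\phi_i^2\le Cn^{-2}\ \ (i\le k),\qquad |\phi_{k+1}|\le H:=3\sigma H_1,\qquad\mathbb E\phi_i^2\le C\sigma^2\ \ (i\ge k+2).$$

**Step 6: folding the slab into a cube.** Put $s=(nH)^{1/(k+1)}$. Then $s\le1/n$ by the choice of $b$, and
$$Hs^{-k}=s/n=(C\sigma\kappa)^{1/(k+1)}.$$
Take $\Pi$ from Lemma 2 with $h=H$ and all $s_i=s$. Obtain $\varphi$ from $\phi$ by applying
$$(x,t)\mapsto\Pi(x+x^0,t)-(sx^0,0)$$
to the first $k+1$ coordinates. By Lemma 2(b), these coordinates now have second moments at most $C(s/n)^2\le Ca_*$.

The value of $W$ is unchanged off the new hinges, and is at most $C(1+W(D\phi))$ on them. If $x^0$ is uniform over a period box, each point falls on a hinge with probability at most $ks$. So for some $x^0$,
$$\mathbb EW(D_X\varphi)\le C\eta+Cs\le C\eta.\qquad∎$$

## B Proof of Theorem 1

### Preliminaries

A model is *normalized* if $\varphi(X)$ is centred and each $a_i$ equals $v_i:=\operatorname{Var}\varphi_i(X)$. Any model of finite loss can be normalized by translating $\varphi$, resetting $A$ and permuting coordinates. This preserves the geodesics and lowers the loss by
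$$\frac12\sum_i\Big(\frac{v_i}{a_i}-1-\log\frac{v_i}{a_i}+\frac{(\mathbb E\varphi_i(X))^2}{a_i}\Big).\tag{9}$$
For a $\Delta$-minimizer, (9) is at most $\Delta$. So $v_i/a_i$ is bounded above and below in terms of $\Delta$, and tends to $1$ as $\Delta\to0$. The same holds after sorting both sequences.

We have $\log|\det F|\le\frac12\operatorname{tr}(F^\top F-I)\le\frac{\sqrt d}2w(F)$. Hence a normalized model satisfies
$$\bar{\mathcal L}\ge\tfrac12\sum_i\log v_i-m\log\sigma-\frac d{16\lambda}.\tag{10}$$
Gibbs' inequality and (2) give
$$\mathbb E[-\log q(X)]\ge\operatorname{Ent}(p_\sigma)\ge m\log\sigma-\log(C_d\max\rho).\tag{11}$$
If $C_P$ is the Poincaré constant of $\mu$, the Poincaré inequality for the pair $(Z,\xi)$ gives
$$v_i\le(C_P+\sigma^2)\,\mathbb E\|D_X\varphi\|_F^2.\tag{12}$$

We use the following theorem of Friesecke, James and Müller (2002, Theorem 3.1). For a ball $B\subset\mathbb R^d$ and $f\in W^{1,2}(B;\mathbb R^d)$, there is $Q\in SO(d)$ with
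$$\int_B\|Df-Q\|_F^2\le C_d\int_B\operatorname{dist}^2(Df,SO(d)).$$
The Jacobian of a diffeomorphism has constant sign, and $\operatorname{dist}(F,SO(d))\le w(F)$ when $\det F>0$. With the Poincaré inequality, it follows that for each ball $B$ of radius $r$ there is a Euclidean isometry $R$ such that
$$\int_B|\varphi-R|^2\le C_d\,r^2\int_Bw(D\varphi)^2.\tag{13}$$

### Auxiliary lemmas

Put
$$K=\tfrac18\sqrt{\log\lambda},\qquad h=K\sigma.$$
We call a sequence of normalized models *admissible* if $\lambda\to\infty$, $h\to0$ and $\bar{\mathcal L}\le\log\lambda$. We fix such a sequence and omit its index. All $o(\cdot)$ terms are uniform in the points involved. Define, for $z\in M$,
$$I(z)=\mathbb E\,w(D_{z+\sigma\xi}\varphi)^2,\qquad u(z)=\frac1{|B(z,\sigma)|}\int_{B(z,\sigma)}\varphi,$$
and let $G=\{z\in M:I(z)\le\lambda^{-1/4}\}$. This set is closed by Fatou's lemma.

By (11), $\lambda\,\mathbb EI(Z)\le\log\lambda+C$. So eventually
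$$\mathbb EI(Z)\le\lambda^{-1/2},\qquad\mu(G)\ge1-\lambda^{-1/4},$$
and $v_1\le C$ by (12).

The uniform law on $B(z,\sigma)$ is at most $C_d$ times the law of $z+\sigma\xi$. Jensen's inequality and the Gaussian Poincaré inequality therefore give
$$\mathbb Eu_i(Z)^2\le Cv_i,\qquad\|D_zu\|_{\rm op}\le1+CI(z)^{1/2},\qquad\mathbb E|\varphi(X)-u(Z)|^2\le C\sigma^2.\tag{14}$$

The first lemma says that at scale $h$ the encoded data form a single flat sheet.

**Lemma 3.** Along an admissible sequence:

(a) $v_d\ge(1-o(1))\sigma^2$;

(b) for every $y$, the set $u(G)\cap B(y,2h)$ lies within $o(h)$ of an affine $k$-plane;

(c) $\sup_y\mathrm{vol}\{z\in G:|u(z)-y|\le h\}\le(1+o(1))\,\omega_kh^k$.

*Proof.* On $B(z,4h)$ the density of $z+\sigma\xi$ is at least $c\sigma^{-d}e^{-8K^2}=c\sigma^{-d}\lambda^{-1/8}$. For $z\in G$, this and (13) give an isometry $R_z$ with
$$\int_{B(z,4h)}w(D\varphi)^2\le C\sigma^d\lambda^{-1/8},\qquad\int_{B(z,4h)}|\varphi-R_z|^2=o(\sigma^{d+2}).\tag{15}$$
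In particular $u(z)=R_z(z)+o(\sigma)$.

Each coordinate of $R_z(z+\sigma\xi)$, restricted to $|\xi|\le4K$, has second moment at least $(1-o(1))\sigma^2$. By (15) so does each coordinate of $\varphi(z+\sigma\xi)$. Integrating over $G$ proves (a).

Next we claim that, for $z,z'\in G$,
$$|u(z)-u(z')|\le4h\quad\Longrightarrow\quad|z-z'|\le6h\ \text{ and }\ u(z')=R_z(z')+o(h).\tag{16}$$
By (15), outside a subset of $B(z,3h)$ of volume $o(h^d)$ we have $|\varphi-R_z|=o(h)$ and $|\det D\varphi|=1+o(1)$. Hence $\varphi(B(z,3h))$ covers all but $o(h^d)$ of $B(u(z),3h)$. The same holds for $z'$.

If $|u(z)-u(z')|\le4h$, these two latent balls share a ball of radius $h$. So the images of $B(z,3h)$ and $B(z',3h)$ intersect. Since $\varphi$ is injective, $|z-z'|\le6h$.

Now $B(z,4h)\cap B(z',4h)$ contains a ball of radius $h$. On that ball the affine map $R_z-R_{z'}$ has mean square $o(h^2)$, by (15). Thus $R_z(z')-R_{z'}(z')=o(h)$, which proves (16).

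Given $y$, choose $z\in G$ with $u(z)\in B(y,2h)$. If there is none, (b) and (c) are trivial for this $y$. By (16), the set in (b) lies within $o(h)$ of $R_z(M\cap B(z,6h))$, and hence within $o(h)$ of the plane $R_z(z+T_zM)$. The set in (c) lies in $M\cap B(R_z^{-1}y,(1+o(1))h)$, so (1) applies. ∎

We call a sequence of scales $r\to0$, with $r\ge\sigma$, *single-sheeted* if there are Borel sets $G'\subset M$ with $\mu(G')\to1$ and
$$\sup_y\mathrm{vol}\{z\in G':|u(z)-y|\le r\}\le(1+o(1))\,\omega_kr^k.\tag{17}$$
By Lemma 3(c), $h$ is single-sheeted.

Suppose that (17) holds, that $S\subset G'$, and that $u(S)$ lies within $o(r)$ of a $k$-plane $E$. For $z\in S$ the set $E\cap B(u(z),r)$ has $k$-volume $(1-o(1))\omega_kr^k$. Integrating over $y\in E$ and using Fubini's theorem gives
$$\mathrm{vol}(S)\le(1+o(1))\,\big|\{y\in E:\operatorname{dist}(y,u(S))\le r\}\big|.\tag{18}$$

The next lemma is a form of Lipschitz–volume rigidity, which is known in other settings (see Burago and Ivanov, 2010). We include the short proof.

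**Lemma 4.** Let $\iota:M\to\mathbb R^k$ be $1$-Lipschitz for the intrinsic distance $d_M$, with $|\iota(M)|\ge V$. Then $\iota$ maps the interior of $M$ isometrically onto an open set.

*Proof.* The map $\iota$ does not increase volume. So for every Borel set $S$,
$$|\iota(S)|\ge V-\mathrm{vol}(M\setminus S)=\mathrm{vol}(S).$$
Let $z\ne z'$ be interior points and $s\le d_M(z,z')/2$. Let $S$ be the union of the open intrinsic $s$-balls about them. Then $\mathrm{vol}(S)=(2-o(1))\omega_ks^k$ as $s\to0$, uniformly on compact subsets of the interior. The image of $S$ lies in the Euclidean $s$-balls about $\iota(z)$ and $\iota(z')$. Therefore
$$|\iota(z)-\iota(z')|\ge(2-o(1))s.$$

It follows that $\iota$ is injective on the interior, and that $|\iota(z)-\iota(z')|/d_M(z,z')\to1$ locally uniformly as $d_M(z,z')\to0$. By invariance of domain, $\iota$ is a homeomorphism of the interior onto an open set. It preserves the lengths of curves, and hence intrinsic distances. Such a map is a smooth Riemannian isometry (Myers and Steenrod, 1939). ∎

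**Lemma 5.** Let $r$ be single-sheeted along an admissible sequence.

(a) Eventually,
$$\bar{\mathcal L}\ge\sum_{i>k}\log\frac{\min(\sqrt{v_i},r)}{\sigma}-C.$$

(b) If $v_{k+1}/r^2\to0$, then a subsequence of $u$ converges in $L^2(M)$ to $(\iota,0)$, where $\iota$ maps the interior of $M$ isometrically onto an open subset of $\mathbb R^k$.

(c) If $M$ is not unrollable, then $\liminf v_{k+1}/r^2>0$ and $\bar{\mathcal L}\ge\log(r/\sigma)-O(1)$.

*Proof.* (a) By (14) and Chebyshev's inequality, $u$ maps a subset of $G'$ of volume at least $V/2$ into the box $\prod_i[-C\sqrt{v_i},C\sqrt{v_i}]$. This box is covered by $C\prod_i\max(\sqrt{v_i}/r,1)$ balls of radius $r$. By (17),
$$\prod_{i=1}^d\max(\sqrt{v_i},r)\ge c\,r^m.$$
If $v_k\le r^2$, the left side is at most $Cr^{m+1}$, because $v_1\le C$. So eventually $v_k>r^2$. Then
$$\prod_{i=1}^d\sqrt{v_i}=\prod_{i=1}^d\max(\sqrt{v_i},r)\prod_{i>k}\frac{\min(\sqrt{v_i},r)}r\ge c\prod_{i>k}\min(\sqrt{v_i},r).$$
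Now apply (10).

(b) By (14), $u$ is bounded in $W^{1,2}(M)$, and $(\|Du\|_{\rm op}-1)_+\to0$ in $L^2$. Write $u=(u^\parallel,u^\perp)\in\mathbb R^k\times\mathbb R^m$. Then $\|u^\perp\|_{L^2}=o(r)$. So a subsequence converges, weakly in $W^{1,2}$ and strongly in $L^2$, to a map $(\iota,0)$. By convexity $\|D\iota\|_{\rm op}\le1$ almost everywhere, so $\iota$ is $1$-Lipschitz.

If $\delta\to0$ slowly enough, the set
$$S=\{z\in G':|u^\perp(z)|\le\delta r,\ |u^\parallel(z)-\iota(z)|\le\delta\}$$
has volume $V-o(1)$. By (18) with $E=\mathbb R^k\times\{0\}$, the $(r+\delta)$-neighbourhood of $\iota(M)$ has volume at least $V-o(1)$. Since $\iota(M)$ is compact, $|\iota(M)|\ge V$. Lemma 4 now applies.

(c) The first claim follows by applying (b) to subsequences. The second then follows from (a) and Lemma 3(a). ∎

### Proof of the theorem

The upper bound in (i) is (3) with $\eta=1/\lambda$. If any other assertion failed for all choices of constants, it would fail along a sequence with $\lambda\to\infty$ and degenerating constants. So it suffices to prove each bound along an arbitrary sequence with $\lambda\to\infty$ and $\lambda\le\sigma^{-\alpha}$, with constants that may depend on the sequence.

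For (i)–(iii) we may take the $\Delta$-minimizers to be normalized, by (9). By the upper bound,
$$\bar{\mathcal L}\le\log K+O(1),\tag{19}$$
so the sequence is admissible.

*Parts (i) and (ii).* Lemma 5(c) with $r=h$ gives $v_{k+1}\ge ch^2$ and $\bar{\mathcal L}\ge\log K-O(1)$. This proves (i) and the first bound in (ii). Lemma 5(a) then gives
$$\bar{\mathcal L}\ge\log K+\sum_{i\ge k+2}\log\min(\sqrt{v_i}/\sigma,K)-O(1).$$
Each summand is at least $-o(1)$ by Lemma 3(a). By (19), each is therefore bounded above. Since $K\to\infty$, we get $v_i=O(\sigma^2)$ for $i\ge k+2$. The matching lower bound is Lemma 3(a).

*Part (iii).* Put
$$N=\{x:\operatorname{dist}(\varphi(x),u(G))>\sqrt K\sigma\}.$$
By (14), $\mathbb P(X\in N)\le\lambda^{-1/4}+C/K$. Suppose that the integral in (iii) tends to $0$ along a subsequence. We show that a scale much larger than $h$ is then single-sheeted.

Using (14) again to replace $\varphi(X)$ by $u(Z)$, we find
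$$\beta:=\int_0^1\mathbb P\Big(\operatorname{dist}\big((1-t)\varphi(X')+tu(Z),\,u(G)\big)>2\sqrt K\sigma\Big)\,dt\to0.$$
Choose $\epsilon\to0$ such that $\epsilon h$ bounds both $2\sqrt K\sigma$ and the error in Lemma 3(b). Choose $R\to\infty$ with $R(\beta+\epsilon+h)\to0$.

Average over $t\in[1/(2R),1/R]$ and over $X'$, which is independent of $Z$. This yields such a $t$ and a point $y_0$ for which the homothety $\Theta(y)=(1-t)y_0+ty$ satisfies
$$\mu(G')\to1,\qquad G':=\{z\in G:\operatorname{dist}(\Theta(u(z)),u(G))\le\epsilon h\}.$$

Let $B$ be any ball of radius $Rh$, and put $S=G'\cap u^{-1}(B)$. The set $\Theta(B)$ lies in some ball $B(y,h)$. So $\Theta(u(S))$ lies within $\epsilon h$ of $u(G)\cap B(y,2h)$, and hence within $2\epsilon h$ of a $k$-plane. Undoing $\Theta$ shows that $u(S)$ lies within $4R\epsilon h=o(h)$ of a $k$-plane. By (18) at scale $h$,
$$\mathrm{vol}(S)\le(1+o(1))\,\omega_k\big((R+1)h\big)^k=(1+o(1))\,\omega_k(Rh)^k.$$
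Thus $Rh$ is single-sheeted. Lemma 5(c) gives $\bar{\mathcal L}\ge\log(RK)-O(1)$, which contradicts (19).

*Part (iv).* We may assume $\bar{\mathcal L}\le\log\lambda$, so that the normalized models form an admissible sequence. By Lemma 5(c), their values of $\bar{\mathcal L}$ are eventually positive, and at least $k+1$ coordinates have variance at least $c\sigma^2\log\lambda$. In the original model at least $d-k$ coordinates have $a_i\le2\sigma^2$. Some coordinate has both properties, and its term in (9) is at least $c'\log\lambda$. ∎

## C Proof of Theorem 2

*Upper bound.* Let $\iota$ be a principal chart. Since $M$ is a ball, there are embeddings $e_\delta:M\to\operatorname{int}M$ that converge to the identity in $C^1$ as $\delta\to0$. There is also a global orthonormal normal frame $\mathbf n_1,\dots,\mathbf n_m$.

Extend $M$, $e_\delta$ and the frame slightly beyond the boundary. The formula
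$$z+\textstyle\sum_it_i\mathbf n_i(z)\mapsto\big(\iota(e_\delta(z)),\,t\big)$$
defines an embedding of a closed $d$-disc that contains $M$ in its interior. It preserves orientation for a suitable sign of $\mathbf n_m$. By the disc theorem it extends to a compactly supported diffeomorphism $\varphi^\delta$.

Use the second moments of $\varphi^\delta(X)$ as variances, and let $\sigma\to0$. By dominated convergence,
$$\mathbb E\varphi^\delta_i(X)^2\to\mathbb E\,\iota_i(e_\delta(Z))^2\ \ (i\le k),\qquad\sigma^{-2}\,\mathbb E\varphi_i^\delta(X)^2\to1\ \ (i>k),$$
and $\mathbb EW(D_X\varphi^\delta)\to\mathbb EW(D_Z\varphi^\delta)$. The last quantity tends to $0$ with $\delta$. So for each $\lambda$ there is $\sigma_0(\lambda)\in(0,1/\lambda]$ such that
$$\inf\bar{\mathcal L}\le\tfrac12\sum_{i\le k}\log\ell_i+1/\lambda\qquad\text{for }\sigma\le\sigma_0(\lambda).\tag{20}$$

*Convergence.* Normalize the given models. By (20) they form an admissible sequence with $\bar{\mathcal L}\le O(1)$. Lemma 5(a) with $r=h$ and Lemma 3(a) give $v_{k+1}=O(\sigma^2)=o(h^2)$.

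By Lemma 5(b) and (14), every subsequence has a further subsequence along which $\varphi(X)\to(\iota'(Z),0)$ in $L^2$, for some centred isometric chart $\iota'$. By (10) and (20),
$$\sum_{i\le k}\log\operatorname{Var}\iota_i'(Z)+\limsup\sum_{i>k}\log\frac{v_i}{\sigma^2}\le\sum_{i\le k}\log\ell_i=\log\det\operatorname{Cov}\iota'(Z).$$

By Hadamard's inequality, the first sum is at least the right side, with equality only if the covariance is diagonal. By Lemma 3(a), each term of the second sum is at least $-o(1)$. Hence $\iota'$ is principal, $v_i\to\ell_i$ for $i\le k$, and $v_i/\sigma^2\to1$ for $i>k$. The limit of the loss follows from (10) and (20).

Since $\Delta\to0$, (9) shows that $a_i/v_i\to1$ and that the means tend to $0$. The gap between $v_k$ and $v_{k+1}$ shows that normalization eventually preserves the set of the first $k$ coordinates. So the conclusions hold for the original models. ∎

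## D Proofs of Theorems 3 and 4

### Proof of Theorem 3

Let $P_z$ be the orthogonal projection onto the normal space of $M$ at $z$. For fixed $(M,\mu)$, an interior point $z$ and $y\in\mathbb R^d$, rescaling the convolution gives
$$\sigma^mp_\sigma(z+\sigma y)\to(2\pi)^{-m/2}\rho(z)\,e^{-|P_zy|^2/2}\qquad(\sigma\to0).\tag{21}$$

Suppose the theorem fails. Then for each $j$ there is a pair $(M_j,\mu_j)$ that has counterexamples of excess loss at most $1/j$ for arbitrarily small $\sigma$. We may assume that $k$ does not depend on $j$. Choose such a $\sigma_j$ so small that, at $(z,y)=(Z,\xi)$, the logarithms of the two sides of (21) differ by at most $1/j$ with probability at least $1-1/j$.

By Pinsker's inequality and the bound on the loss,
$$\mathbb E\,\Big|\frac{q(X)}{p_{\sigma_j}(X)}-1\Big|\le\sqrt{2/j},\qquad\mathbb E\,w(D_X\varphi)^2\le\frac1{j\lambda}.$$
By Markov's inequality we can therefore choose $z_j\in M_j$ and constants $c_j$ such that $\mathbb E\,w(D_{z_j+\sigma_j\xi}\varphi)^2\to0$ and
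$$-\log q(z_j+\sigma_j\xi)-c_j-\tfrac12|P_{z_j}\xi|^2\to0\quad\text{in probability}.$$
Pass to a subsequence along which $P_{z_j}\to P$, a projection of rank $m$.

Apply (13) to the rescaled map $y\mapsto\varphi(z_j+\sigma_jy)/\sigma_j$, on balls whose radii tend to infinity slowly. This writes the map as $R_j\circ\psi_j$, where $R_j$ is a Euclidean isometry and $\psi_j(\xi)\to\xi$ in probability. The absolute Jacobian also tends to $1$ in probability. By the formula for $q$, along a further subsequence,
$$\psi_j(y)\to y,\qquad f_j(\psi_j(y))\to\tfrac12|Py|^2\qquad\text{for almost every }y,$$
where $f_j(y)=\frac12\sigma_j^2|A_j^{-1/2}R_j(y)|^2+c_j'$ for suitable constants $c_j'$.

Among these points $y$, choose finitely many whose values determine a quadratic polynomial. Interpolation depends continuously on the nodes and the values, so the Hessian of $f_j$ tends to $P$. The eigenvalues of this Hessian are the numbers $\sigma_j^2/a_i$. Hence $k$ of them tend to $0$ and the other $m$ tend to $1$. This contradicts the choice of the counterexamples. ∎

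### Proof of Theorem 4

Here the constants depend only on $d,\lambda,\lambda_{\rm vol},\Delta$. Since $V\max\rho=1$, (3) with $\eta=1/3$ gives $\inf\bar{\mathcal L}\le\log V+C$ for small $\sigma$. By (9) it suffices to consider a normalized $\Delta$-minimizer.

By (11), its likelihood term is at least $m\log\sigma+\log V-C$. So both penalties are at most $C$. It follows that
$$\mathbb E\|D_X\varphi\|_F^2\le C,\qquad\big|\mathbb E\log|\det D_X\varphi|\big|\le C.$$
The likelihood term equals
$$\tfrac d2\log(2\pi e)+\tfrac12\sum_i\log v_i-\mathbb E\log|\det D_X\varphi|,$$
so its lower bound gives $\prod_iv_i\ge cV^2\sigma^{2m}$.

On the other hand, (12) with $C_P=1/\nu$ gives $v_i\le C/\nu$ once $\sigma^2\le1/\nu$. Therefore
$$v_{k+1}^m\ge\prod_{i>k}v_i\ge c\,V^2\nu^k\sigma^{2m},$$
which is the claim. ∎
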